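\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Sybil-proof Answer Querying with Polynomial Rewards\\ from Random Account Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester searches a social network for an answer and divides a unit budget among the $n$ agents on a shortest path to it. If accounts are indistinguishable, Sybil-proofness in dominant strategies can force a reward as small as $2^{1-n}$. We show that this exponential barrier disappears when account ages are visible and random. An agent may use any number of free fake accounts, provided that none is older than her first account and that one account receives all her invitations. We give a deterministic mechanism that is exactly Sybil-proof on every directed network and for all ages. When the ages are independent and uniform, it pays everyone on the path $\Omega(n^{-12})$ with probability $0.99$. For such ages, on trees with one answer holder, it can also limit the expected gain of any fixed group of consecutive agents from merging to a factor $1+\epsilon$, while keeping polynomial rewards. Conversely, no Sybil-proof mechanism has a guarantee of larger order than $n^{-2}$, and none that looks only at the shortest path has a polynomial guarantee.
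\end{abstract}

\section{Introduction}
Referrals let a person search a social network far beyond her own contacts, as the winning team of the DARPA Network Challenge demonstrated~\cite{pickard}. In the standard model~\cite{kr}, a requester asks her neighbours a question, agents without the answer pass it on, and the agents on one path to an answer are rewarded. The rewards must withstand Sybil attacks~\cite{douceur}, in which an agent places several accounts on the path in order to be paid several times.

Zhang, Zhang and Zhao~\cite{zzz} achieved this in dominant strategies with their double geometric mechanism (DGM), which pays a positive amount to everyone on the winning path. Two difficulties remain. First, on a line of $n$ agents somebody receives at most a $2^{1-n}$ fraction of the budget. Second, consecutive agents can multiply their reward by an unbounded factor by posing as one agent. Both difficulties affect every Sybil-proof mechanism with positive rewards that cannot tell accounts apart. Those authors also left open the gap between constant and exponential approximations of collusion-proofness, and the case of general directed graphs.

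Accounts do differ in one respect that platforms already record: their registration time. We let the mechanism read this time, and we take an agent's real account to be her oldest one. Fake accounts remain free and unlimited. They may be as old as their owner's account, and older than those of other agents. So a registration time does not certify that an account is real, and, unlike a stake, it need not be divided among the fake accounts. Nevertheless, it overcomes both difficulties when the times of the real agents are random. We propose the \emph{seniority geometric mechanism} (SGM) and prove the following.

\begin{itemize}
\item On every directed network and for all times, SGM stays within budget and truthful behaviour is a dominant strategy (Theorem~\ref{thm:sp}). An attacker may know the whole network and replace herself by any graph of fake accounts with a single entry.
\item For independent uniform times, on every network, it pays all $n$ agents on the winning path $\Omega(n^{-12})$ with probability $0.99$. The bound stays polynomial for dependent times whose conditional densities are bounded above and below (Theorem~\ref{thm:poly}).
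\item For independent uniform times, on a tree with one answer holder, its parameters can be chosen so that each fixed group of consecutive agents, whatever its size, gains an expected factor of at most $1+\epsilon$ by merging. The reward guarantee is then $n^{-O(1/\epsilon)}$ (Theorem~\ref{thm:cp}).
\item Even for independent uniform times, no Sybil-proof mechanism has a guarantee of larger order than $n^{-2}$ (Theorem~\ref{thm:square}). If it looks only at the shortest path to an answer, its guarantee is at most $n^{-(1-o(1))\ln n}$ (Theorem~\ref{thm:path}).
\end{itemize}

Sybil-proofness does not depend on the distribution of the times. The size of the rewards must depend on it, since adversarial times restore the exponential barrier (Proposition~\ref{prop:exp}).

\subsection{Related Work}
Kleinberg and Raghavan~\cite{kr} introduced query incentive networks, and Cebrian et al.~\cite{cebrian} analysed split contracts in them. Chen et al.~\cite{chen13} obtained a Sybil-proof mechanism of expected cost $O(h^2)$ for searching $h$ levels of a supercritical branching process. Their guarantee is a Nash equilibrium among agents who do not know the realized network. Babaioff et al.~\cite{babaioff} obtained cheap Sybil-proof propagation on forests of regular trees under iterated removal of dominated strategies. We keep dominant strategies and allow any network, including a line, where there is no competition at all.

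For dominant strategies, Nath et al.~\cite{nath} and Zhang, Zhang and Zhao~\cite{zzz} proved that Sybil-proofness, collusion-proofness and positive rewards are incompatible. Nath et al.\ and Zhang and Tang~\cite{zt} respond by relaxing Sybil-proofness, which we keep exact. The exponential barrier also appears in false-name-proof path auctions, where Iwasaki et al.~\cite{iwasaki} proved that the optimal worst-case frugality ratio is $\Theta(2^n)$. Our attack model is that of Chen et al.~\cite{chen23} for diffusion auctions, with times added.

Treating identities asymmetrically is not a new idea. Friedman and Resnick~\cite{fr} make newcomers pay their dues, and Cheng and Friedman~\cite{cf} show that nontrivial Sybil-proof reputation must be asymmetric. A time that can be misreported in only one direction is a case of partial verification~\cite{gl}, and is familiar from online auctions~\cite{hkp}. We know of no earlier use of such information to avoid exponentially small rewards on referral paths.

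Section~\ref{sec:model} sets up the model and Section~\ref{sec:imp} proves the impossibility results. Section~\ref{sec:sgm} presents and analyses SGM, and Section~\ref{sec:con} discusses its limits.

\section{The Model}\label{sec:model}
A requester $r$ and finitely many agents form a directed graph. Agent $i$ has a set $N_i$ of out-neighbours and a \emph{time} $t_i\in(0,1]$, at which her oldest account was registered. A smaller time means an older account. Some agents are \emph{holders} of the answer. As in~\cite{zzz}, the answer is verifiable and forwarding is free.

An \emph{action} of agent $i$ consists of a finite set $S$ of identities and an \emph{entry} $e\in S$. The entry receives every invitation sent to $i$ by $r$ or by other agents. Each identity $u\in S$ has a time $t_u\in[t_i,1]$ and an ordered list of invitees from $S\cup N_i$, and it may report the answer if $i$ is a holder. The action is \emph{truthful} if it uses a single identity of time $t_i$, which reports the answer if $i$ is a holder and invites all of $N_i$ otherwise. The requester invites her neighbours in a fixed order.

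The requester observes the graph $G$ of identities reachable from her, with their times, lists and reports. She does not observe their owners. An \emph{answer path} is a simple path from $r$ to an identity that reports the answer. We write it as a sequence of identities, omitting $r$, and its length $|P|$ is their number. Of two paths from $r$, the shorter is \emph{better}. At equal length, the better one follows the earlier invitation at the point where they first separate. The \emph{winning path} $W$ is the best answer path, and $n=|W|$. Times play no part in choosing it.

A \emph{mechanism} assigns a reward $x_v\ge0$ to every identity $v$ of $G$. Rewards are independent of the names of identities and measurable in the times. Nobody is paid if there is no answer path. An agent collects the rewards of all her identities.

\begin{definition}
A mechanism is \textbf{time-blind} if its rewards do not depend on the times. It is a \textbf{path mechanism} if it pays only identities on $W$, and each reward depends only on the position in $W$ and the sequence of times along $W$.
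\end{definition}

The mechanisms studied in~\cite{zzz,nath} are the time-blind path mechanisms.

\begin{definition}
A mechanism is \textbf{budget constrained (BC)} if $\sum_v x_v\le1$ for every $G$. It is \textbf{strongly individually rational (SIR)} if $x_v>0$ for every $G$ and every $v\in W$.
\end{definition}

\begin{definition}
A mechanism is \textbf{Sybil-proof (SP)} if, for every network, all times, every agent and all actions of the others, each truthful action earns the agent at least as much as any other action.
\end{definition}

Hiding the answer and withholding invitations are actions, so SP includes incentive compatibility.

\begin{definition}
Fix the network, the holders and the orders of invitation, and let $\kappa\ge1$. Random times are \textbf{$\kappa$-regular} if each agent's time, conditional on the times of all the others, has a density between $1/\kappa$ and $\kappa$ on $(0,1]$.
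\end{definition}

The case $\kappa=1$ is that of independent uniform times. Independent times from any known continuous distribution reduce to this case by taking quantiles.

A \emph{line} is a network consisting of one path whose last agent is the only holder. We describe it by the word of its times. For words $A,B$ and a time $a$, let $x(A[a]B)$ be the reward of the marked agent on the line $AaB$.

\begin{proposition}\label{prop:line}
Let a mechanism be SP. If $u$ and all letters of the word $K$ are at least $a$, then
\begin{align}
x(A[a]B)&\ge x(A[a]uB)+x(Aa[u]B),\label{eq:right}\\
x(A[a]B)&\ge x(Au[a]B)+x(A[u]aB),\label{eq:left}\\
x(A[a]B)&\ge x(AK[a]B).\label{eq:pad}
\end{align}
\end{proposition}
\begin{proof}
The marked agent can replace herself by the chain $au$, $ua$ or $Ka$, and rewards are nonnegative.
\end{proof}

\section{Impossibility Results}\label{sec:imp}
We begin with the exponential barrier. The halving argument is that of~\cite{iwasaki,zzz}.

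\begin{proposition}\label{prop:exp}
For every BC and SP mechanism and every $n$, there is a line of $n$ agents with distinct times on which some agent receives at most $2^{1-n}$. If the mechanism is time-blind, this holds for all times.
\end{proposition}
\begin{proof}
Start with one marked agent of time $1/2$, who receives at most $1$. Apply~\eqref{eq:right} with some $u<1$ larger than all times used so far, and move the mark to the poorer of the two resulting agents. Each such step at least halves the marked reward.
\end{proof}

We therefore turn to random times. The next result shows that they are not enough for path mechanisms. An agent may have a choice of continuations, and this limits how her reward can depend on the times behind her.

\begin{theorem}\label{thm:path}
Consider a BC and SP path mechanism on a line of $n$ agents with independent uniform times. With probability $1-o(1)$, the agent at position $\lfloor n/2\rfloor$ receives at most $n^{-(1-o(1))\ln n}$.
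\end{theorem}
\begin{proof}
Let $n\ge4$, fix distinct times $t_1,\dots,t_n$, and put $j=\lfloor n/2\rfloor$. Let $j_1<\dots<j_k=j$ be the positions $i\le j$ with $t_i=\min(t_i,\dots,t_j)$. For $1\le s\le k$ and $b\ge0$, define
\[X_s(b)=\inf_{|B|=b}\;x(t_1\cdots t_{j_s-1}[t_{j_s}]B).\]
For $s<k$ we have $t_{j_{s+1}}>t_{j_s}$, and all times strictly between these two positions exceed $t_{j_{s+1}}$. Apply~\eqref{eq:right} with $u=t_{j_{s+1}}$, and then apply~\eqref{eq:pad} to the last term. This gives
\[X_s(b)\ge X_s(b+1)+X_{s+1}(b).\]
Also $X_k(b)\ge X_k(b+1)$ by~\eqref{eq:right}. Counting lattice paths from $(1,0)$ to $(k,b)$ yields
\[1\ge X_1(0)\ge\binom{b+k-1}{k-1}X_k(b).\]

Now put $b=n-j-1$ and take any word $B$ of length $b$. Add to the line a second branch from agent $j$, with times $B$, ending in a holder. This branch wins, so a path mechanism pays the truthful agent $j$ the amount $x(t_1\cdots[t_j]B)$. By not inviting the new branch she would obtain her reward $x_j$ on the original line. Hence
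\[x_j\le X_k(b)\le\binom{b+k-1}{k-1}^{-1}.\]
The number $k$ of records is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/j$. By Chebyshev's inequality, $k=(1+o(1))\ln n$ with probability $1-o(1)$. The binomial coefficient is then at least $(b/k)^{k-1}=n^{(1-o(1))\ln n}$.
\end{proof}

Our last impossibility result applies to all mechanisms and rules out anything close to the equal share $1/n$. For a nonnegative function $g$ of words, write
\[\int_{>a}g(J)\,dJ=\sum_{k\ge0}\int_{(a,1]^k}g(J)\,dJ .\]
This measure has total mass $1/a$, and words with repeated letters form a null set. When a word $J$ stands next to a letter $a$, let $\langle a,J\rangle$ be the set of positions from $a$ to the smallest letter of $J$, both included. If $J$ is empty, it contains only the position of $a$. We write $t_y$ and $x_y$ for the time and reward at position $y$.

\begin{lemma}\label{lem:flow}
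For every BC and SP mechanism and all $A,a,B$,
\begin{align*}
x(A[a]B)&\ge\int_{>a}\sum_{y\in\langle a,J\rangle}t_y\,x_y(AaJB)\,dJ,\\
x(A[a]B)&\ge\int_{>a}\sum_{y\in\langle a,J\rangle}t_y\,x_y(AJaB)\,dJ.
\end{align*}
\end{lemma}
\begin{proof}
We prove both inequalities, for all $A,a,B$, with the integrals restricted to $|J|\le k$. We use induction on $k$ and then let $k\to\infty$. The case $k=0$ holds because $a\le1$.

Let $I=\int_{>a}x(A[a]JB)\,dJ$, which is finite by BC. Write~\eqref{eq:right} with $JB$ in place of $B$, and integrate over $u\in(a,1]$ and $J$. The words $uJ$ run over all nonempty words with letters above $a$, so
\[(1-a)I\ge I-x(A[a]B)+\int_a^1\!\int_{>a}x(Aa[u]JB)\,dJ\,du .\]
Rearrange, and bound the integrand by the second inequality of the induction hypothesis:
\[x(A[a]B)\ge aI+\int_a^1\!\int_{>a}\int_{>u,\;|K|\le k-1}\;\sum_{y\in\langle u,K\rangle}t_y\,x_y(AaKuJB)\,dK\,dJ\,du .\]
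Consider a nonempty word $J'$ of length at most $k$ with distinct letters above $a$. It appears as $KuJ$ once for each letter $u$ that is smaller than all letters before it in $J'$. The set $\langle u,K\rangle$ extends from $u$ back to the previous such letter, if there is one. Together these sets cover $J'$ from its first letter to its smallest. The term $aI$ accounts for the position of $a$. This proves the first inequality for $k$. The second follows symmetrically from~\eqref{eq:left}.
\end{proof}

\begin{theorem}\label{thm:square}
There is an absolute constant $C$ such that the following holds for all large $N$. Suppose that, for every $n\in[N,2N]$, a BC and SP mechanism pays all agents on a line of $n$ independent uniform times at least $g$ with probability at least $1/2$. Then $g\le C/N^2$.
\end{theorem}
\begin{proof}
A word with distinct letters has a unique factorization $AaJ$ in which $a$ is its smallest letter. Put $H=\langle a,J\rangle$ and $D=[1/(40N),3/N]$. Apply the first inequality of Lemma~\ref{lem:flow} with $B$ empty, and bound its left side by $1$. Integrating over words $A$ with letters above $a$, and over $a\in D$, gives
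\begin{equation}\label{eq:sum}
\ln120=\int_D\frac{da}{a}\ge\sum_{n\ge1}\mathbb E_n\Big[\mathbf 1\{a\in D\}\sum_{y\in H}t_yx_y\Big],
\end{equation}
where $\mathbb E_n$ refers to $n$ independent uniform times.

Let $N\le n\le2N$. Then $\Pr(a\notin D)\le1/20+e^{-3}<1/10$. The length $|J|$ is uniform on $\{0,\dots,n-1\}$, and the smallest letter of $J$ has a uniform position in $J$. Hence $|H|\ge n/400$ with probability at least $9/10-o(1)$. With probability $1-o(1)$, at most $n/800$ of the times are below $1/1000$. So for large $N$, with probability at least $1/4$, we have simultaneously $a\in D$, $\sum_{y\in H}t_y\ge n/10^6$, and all rewards at least $g$. Now~\eqref{eq:sum} gives $\ln120\ge gN^2/(4\cdot10^6)$.
\end{proof}

\section{Seniority Geometric Mechanism}\label{sec:sgm}
We first define a score on a single path and then build the rewards from it. Fix $p\ge3$. Give identity $v$ the \emph{weight} $m_v=t_v^{-p}$, and write $m(J)$ for the total weight of a set $J$. For $u,v$ on a path $P$, let $M_{uv}$ be the largest weight on the segment from $u$ to $v$, both included. Let $M$ be the largest weight on $P$. The \emph{score} of $v$ on $P$ is
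\begin{equation}\label{eq:score}
f_v(P)=\frac{m_v}{M}\prod_{u\in P\setminus\{v\}}\frac{M_{uv}}{M_{uv}+m_u}.
\end{equation}
If all times are equal, each other identity halves the score of $v$, and we recover the $(1/2,1)$-DGM of~\cite{zzz}. In general, $u$ halves the score only if it is oldest on the segment from $v$ to $u$. A much older identity on that segment shields $v$ from $u$ almost completely. The next lemma shows that an attacker cannot profit from this shielding.

\begin{lemma}\label{lem:contract}
Let $J$ be a block of consecutive identities on a path $P'$. Let $P$ be obtained by replacing $J$ with one identity $v$ such that $m_v\ge\max_{u\in J}m_u$, and possibly deleting everything after $v$. Then
\[f_u(P')\le\frac{m_u}{m(J)}\,f_v(P)\qquad\text{for every }u\in J.\]
In particular, $f_u(P')\le m_u/m(P')$.
\end{lemma}
\begin{proof}
Deleting the identities after $v$ can only increase $f_v$, so assume that nothing is deleted. Let $m^*$ be the largest weight in $J$, and use primes for quantities on $P'$. The function $s\mapsto s/\max(s,c)$ is nondecreasing for every $c\ge0$. Taking $c$ to be the largest weight outside $J$, or $0$ if there is none, we get
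\[\frac{m_u}{M'}=\frac{m_u}{m^*}\cdot\frac{m^*}{M'}\le\frac{m_u}{m^*}\cdot\frac{m_v}{M}.\]
For $w\notin J$ we have $M'_{uw}\le M_{vw}$, so the factor of $w$ in $f_u(P')$ is at most its factor in $f_v(P)$. For $w\in J$ we have $M'_{uw}\le m^*$. Therefore
\[\frac{f_u(P')}{f_v(P)}\le\frac{m_u}{m^*}\prod_{w\in J\setminus\{u\}}\frac1{1+m_w/m^*}\le\frac{m_u}{m^*+m(J\setminus\{u\})}\le\frac{m_u}{m(J)}.\]
For the last claim take $J=P'$, noting that the score on a path of length one is $1$.
\end{proof}

Simply paying $f_v(W)$ is not Sybil-proof, because $v$ may prefer the times on another continuation. So we also pay her for her alternatives. For $v\in W$, let $W_v$ be the initial part of $W$ that ends at $v$. If $v$ is last on $W$, her only \emph{candidate} is $W$. Otherwise she has one candidate for each identity $c$ that she invites, namely the best answer path beginning with $W_vc$, if one exists. In both cases $W$ is a candidate. For $L\in\{0,1,\dots,\infty\}$, define
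\[F_v(L)=\max\{f_v(P):P\text{ is a candidate of }v,\ |P|\le L\},\]
with $F_v(L)=0$ if there is no such candidate. Let $d_v\ge n$ be the length of a shortest answer path avoiding $v$, with $d_v=\infty$ if there is none. Finally, put $\mu_L=2/(L(L+1)(L+2))$. By telescoping,
\begin{equation}\label{eq:mu}
\sum_{L\ge n}\mu_L=\frac1{n(n+1)},\qquad\sum_{L\ge n}(L-n+1)\mu_L=\frac1n .
\end{equation}

\begin{mechanism}
For $p\ge3$ and $0<\lambda<1$, the \textbf{$(p,\lambda)$ seniority geometric mechanism} ($(p,\lambda)$-SGM) pays each $v\in W$
\[x_v=(1-\lambda)\,\mathbf 1\{d_v=\infty\}\,F_v(\infty)+\lambda\sum_{L=n}^{d_v}\mu_L\Big(F_v(L)+(L-n)F_v(L-1)\Big),\]
where the sum is over finite $L$. It pays nothing to other identities.
\end{mechanism}

Intuitively, there is a separate prize for each deadline $L\ge n$. It is shared by the members of $W$ without whom the deadline could not be beaten. The term $F_v(L)$ ensures that everyone on $W$ is paid at $L=n$, even when shortest paths are tied. Fake identities can collect extra copies of this term. But each one lengthens the winning path, which costs its owner a copy of $F_v(L-1)$. The first summand of $x_v$ is needed only for Section~\ref{sec:cp} and for the better bound when the answer path is unique. The lengths $d_v$ are those used in VCG path auctions~\cite{nr}, and the factor $L-n$ is in the spirit of the advance payment for unused duplicates in~\cite{babaioff}.

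Candidates and the lengths $d_v$ are found by breadth-first search, and infinite tails are summed by~\eqref{eq:mu}. So the rewards are computed from the weights with polynomially many operations. If $W$ is the only answer path, then
\begin{equation}\label{eq:single}
x_v=(1-\lambda+\lambda/n)\,f_v(W).
\end{equation}

\begin{theorem}\label{thm:sp}
On all directed networks and for all times, $(p,\lambda)$-SGM is SIR, BC and SP.
\end{theorem}
\begin{proof}
Throughout, $\infty-1=\infty$.

\emph{SIR.} The term $L=n$ is always present, and $W$ is a candidate. Hence
\begin{equation}\label{eq:floor}
x_v\ge\lambda\mu_nf_v(W)\ge\frac{\lambda}{3n^3}f_v(W)>0 .
\end{equation}

\emph{BC.} For $n\le L\le\infty$, let $C_L=\{v\in W:d_v\ge L\}$. Every answer path of length at most $L-1$ contains all of $C_L$. By Lemma~\ref{lem:contract}, $F_v(L-1)\le m_v/m(C_L)$ for $v\in C_L$, so these terms sum to at most $1$. Also $\sum_{v\in C_L}F_v(L)\le n$, since scores are at most $1$. The total payment is therefore at most $(1-\lambda)+\lambda\sum_{L\ge1}L\mu_L=1$.

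\emph{SP.} Fix an agent and the actions of the others. Let $G$ arise when she acts truthfully, with identity $v$. Let $G'$ arise when she uses a set $S$ of identities with entry $e$. Primes refer to $G'$. We may assume that $W'$ exists and contains $k\ge1$ members of $S$, since otherwise she earns nothing in $G'$.

\smallskip
\emph{Step 1: contracting paths.} Only $e$ is invited from outside $S$. So an answer path $P'$ of $G'$ that meets $S$ does so in one block, which begins with $e$. Let $\pi(P')$ be obtained by replacing this block with $v$ and, if the agent is a holder, deleting everything after $v$. Then $\pi(P')$ is an answer path of $G$, and
\begin{equation}\label{eq:length}
|\pi(P')|\le|P'|-|P'\cap S|+1 .
\end{equation}
In particular $n\le n'-k+1$. No member of $S$ is older than $v$, so Lemma~\ref{lem:contract} gives
\begin{equation}\label{eq:pi}
f_u(P')\le\frac{m_u}{m(P'\cap S)}\,f_v(\pi(P'))\qquad(u\in P'\cap S).
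\end{equation}
The answer paths of $G$ avoiding $v$ are exactly those of $G'$ avoiding $S$.

\smallskip
\emph{Step 2: $v$ lies on $W$.} Otherwise $W$ is an answer path of $G'$, and $W'$ is better than $W$. Then either $\pi(W')$ is shorter than $W$, or $|\pi(W')|=|W'|=|W|$. In the second case the comparison is decided by a list that comes before $e$, and this list is the same in $G$. Either way $\pi(W')$ is better than $W$, a contradiction. So $v\in W$, and Step 1 gives $d'_u\le d_v$ for all $u\in W'\cap S$.

\smallskip
\emph{Step 3: candidates contract to candidates.} The prefix $W_v$ is the best path from $r$ to $v$. Indeed, substituting a better one in $W$ and removing any cycles would improve $W$. Likewise $W'_e$ is the best path from $r$ to $e$. These paths do not depend on the agent's action, so $W$ and $W'$ agree before $v$ and $e$.

Let $P'$ be a candidate of some $u\in W'\cap S$. If the agent is a holder, then $\pi(P')=W_v=W$. Otherwise, let $c$ be the identity that follows the block $P'\cap S$. The part of $P'$ after $c$ is the best possible continuation of the part up to $c$. The possible continuations avoid $e$, and hence all of $S$. They are therefore exactly the possible continuations of $W_vc$ in $G$. In both cases $\pi(P')$ is a candidate of $v$.

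\smallskip
\emph{Step 4: comparing rewards.} Fix $L$ with $n'\le L\le\infty$ such that
\[S_L=\{u\in W'\cap S:d'_u\ge L\}\]
is nonempty. Then $n\le L\le d_v$, so $v$ is paid for the same $L$ in $G$. Every answer path of $G'$ of length at most $L-1$ contains $S_L$. By~\eqref{eq:pi} and Step 3, $F'_u(L-1)\le F_v(L-1)\,m_u/m(S_L)$ for $u\in S_L$. Hence
\begin{equation}\label{eq:A}
\sum_{u\in S_L}F'_u(L-1)\le F_v(L-1).
\end{equation}
For $L=\infty$ this bounds the first summand of the rewards.

Now let $L$ be finite. By~\eqref{eq:pi} and Step 3, $F'_e(L)\le F_v(L)$. A candidate of any other $u\in W'\cap S$ contains both $e$ and $u$, so by~\eqref{eq:length} its contraction is strictly shorter. Thus $F'_u(L)\le F_v(L-1)$ for each of these $k-1$ identities. Together with~\eqref{eq:A} and $n\le n'-k+1$, this gives
\begin{align*}
\sum_{u\in S_L}\Big(F'_u(L)+(L-n')F'_u(L-1)\Big)&\le F_v(L)+(k-1+L-n')F_v(L-1)\\
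&\le F_v(L)+(L-n)F_v(L-1).
\end{align*}
Summing over $L$ with the weights of the mechanism yields $\sum_{u\in S}x'_u\le x_v$.
\end{proof}

It remains to show that the scores are large. Looking outward from an agent, the oldest time seen so far changes only about $\ln n$ times, and most other agents are shielded. We control all positions at once by an exponential moment, much as in the analysis of the height of random search trees~\cite{devroye}.

\begin{theorem}\label{thm:poly}
Fix any directed network with truthful agents and a winning path of length $n$, and let the times be $\kappa$-regular. Put $c=p+2\kappa^2(4\kappa^2-1)$ and let $0<\eta<1$. With probability at least $1-\eta$, $(p,\lambda)$-SGM pays every $v\in W$
\[x_v\ge\frac{\lambda}{3n^3}\Big(\frac{\eta}{2\kappa n}\Big)^{c}.\]
If $W$ is the only answer path, the factor $\lambda/(3n^3)$ can be replaced by $1-\lambda$. For $p=3$, independent uniform times and fixed $\eta,\lambda$, these bounds are $\Omega(n^{-12})$ and $\Omega(n^{-9})$.
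\end{theorem}
\begin{proof}
The path $W$ does not depend on the times. Let $t_1,\dots,t_n$ be its times, and let $\tau_{jk}$ be the smallest time on the segment from position $j$ to position $k$. Then
\[f_j(W)=\frac{(\tau_{1n}/t_j)^p}{D_j},\qquad D_j=\prod_{k\ne j}\Big(1+(\tau_{jk}/t_k)^p\Big).\]
Put $\theta=1/(2\kappa^2)$ and $\gamma=2\kappa^2-1$. Since $\theta\le1/2$ and $p\ge3$,
\begin{equation}\label{eq:const}
\frac{2^\theta}{\gamma+1}+\frac{\theta}{p-1}\le\frac{\sqrt2+1/2}{2\kappa^2}<\frac1{\kappa^2}.
\end{equation}

We claim that $Z_j=D_j^{\theta}\,\tau_{1j}^\gamma\,\tau_{jn}^\gamma$ has expectation at most $1$. Reveal $t_j$, then $t_{j+1},\dots,t_n$, and then $t_{j-1},\dots,t_1$. At each stage, evaluate $Z_j$ on the revealed segment only. Its initial value is $t_j^{2\gamma}\le1$.

Consider a step. Let $\tau$ be the smallest time revealed so far on the current side, including $t_j$, and let $t$ be the new time. If $t<\tau$, the value is multiplied by $2^\theta(t/\tau)^\gamma$. Otherwise it is multiplied by $(1+(\tau/t)^p)^\theta\le1+\theta(\tau/t)^p$. Given the revealed times, $t$ has a density between $1/\kappa$ and $\kappa$, because these bounds survive averaging over the unrevealed times. The expected multiplier is therefore at most
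\[1-\frac\tau\kappa+\kappa\int_0^\tau2^\theta(t/\tau)^\gamma\,dt+\kappa\int_\tau^\infty\theta(\tau/t)^p\,dt
=1-\frac\tau\kappa+\kappa\tau\Big(\frac{2^\theta}{\gamma+1}+\frac\theta{p-1}\Big).\]
By~\eqref{eq:const} this is at most $1$, which proves the claim.

Let $q=\eta/(2\kappa n)$. By Markov's inequality, some $Z_j$ exceeds $1/q$ with probability at most $nq\le\eta/2$. Some time is below $q$ with probability at most $\kappa nq=\eta/2$. Outside these events $D_j^\theta\le q^{-1-2\gamma}$ for every $j$, so
\[f_j(W)\ge q^{\,p+(1+2\gamma)/\theta}=q^c .\]
The theorem follows from~\eqref{eq:floor} and~\eqref{eq:single}.
\end{proof}

The mechanism needs no advance knowledge of $\kappa$, $\eta$ or $n$. The bound depends on neither the size of the network nor its degrees.

\subsection{Approximation of Collusion-proofness}\label{sec:cp}
Following~\cite{nath,zzz}, we consider consecutive agents on the winning path who pose as one agent. Let the network be a tree with one holder, and let $J$ be a block of consecutive agents on $W$. After merging, the group is a single agent whose time is the earliest time in $J$. By SP, her best action is the truthful one. The \emph{gain} of $J$ is her reward divided by the total reward of the members of $J$ before merging.

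For a time-blind mechanism that is SIR, BC and SP, gains are unbounded. Write $x(j,n)$ for the reward at position $j$ on a line of length $n$. Iterating~\eqref{eq:right}, as in~\cite{zzz}, gives $\sum_j\binom{n-1}{j-1}x(j,n)\le1$. So the $n-2$ interior agents together receive at most $1/(n-1)$, whereas merging earns them the constant $x(2,3)>0$. With random times, the expected gain can be arbitrarily close to $1$.

\begin{theorem}\label{thm:cp}
Consider $(p,\lambda)$-SGM on a tree with one holder, and fix a block $J$ of $k$ consecutive agents on $W$. For all times, the gain of $J$ is at most $2^{k-1}/(1-\lambda)$. For independent uniform times, its expectation is at most
\[\frac{p-1}{(p-2)(1-\lambda)},\]
whatever the values of $k$ and $n$. For $0<\epsilon\le1$, the choice $p=2+3/\epsilon$ and $\lambda=\epsilon/4$ makes this at most $1+\epsilon$, and Theorem~\ref{thm:poly} then applies with $c=8+3/\epsilon$.
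\end{theorem}
\begin{proof}
Let $v$ be an oldest member of $J$. Merging changes neither $M$ nor $M_{vw}$ for any $w\notin J$. It only removes from $f_v$ the factors of the other members of $J$. By~\eqref{eq:single}, the gain is at most $R/(1-\lambda)$, where
\[R=\prod_{u\in J\setminus\{v\}}\big(1+(t_v/t_u)^p\big)\le2^{k-1}.\]
For independent uniform times,
\begin{align*}
\mathbb E R&=k\int_0^1\Big(\int_t^1\big(1+(t/s)^p\big)\,ds\Big)^{k-1}dt\\
&\le k\int_0^1\Big(1-\frac{p-2}{p-1}\,t\Big)^{k-1}dt\le\frac{p-1}{p-2}.
\end{align*}
Finally, $(1+\epsilon/3)/(1-\epsilon/4)\le1+\epsilon$ for $0<\epsilon\le1$.
\end{proof}

Exact collusion-proofness remains impossible under SIR and SP. Take a line $aub$ with $u\ge\max(a,b)$ and rewards $x_1,x_2,x_3$. By Proposition~\ref{prop:line}, merging all three agents earns at least $x([a]b)+x(a[b])\ge x_1+2x_2+x_3$.

\subsection{Cost of the Requester}
Chen et al.~\cite{chen13} measure cost after normalizing every reward on the winning path to be at least one. Our results can be restated in a similar form.

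\begin{corollary}
Let the times be independent and uniform. Call an SP mechanism $h$-adequate if, on every directed network with a holder within distance $h$ of $r$, it pays all truthful agents on the winning path at least $1$ with probability at least $0.99$. There is an $h$-adequate mechanism whose total payment never exceeds $O(h^{12})$. The worst-case total payment of every $h$-adequate mechanism is $\Omega(h^2)$. It is at least $h^{(1-o(1))\ln h}$ for a path mechanism, and at least $2^{h-1}$ for a time-blind mechanism.
\end{corollary}
\begin{proof}
Multiply $(3,1/2)$-SGM by $6h^3(200h)^9$, and apply Theorems~\ref{thm:sp} and~\ref{thm:poly} with $\eta=0.01$. For the lower bounds, divide the mechanism by its worst-case total payment. Then apply Theorem~\ref{thm:square} with $N=\lfloor h/2\rfloor$, Theorem~\ref{thm:path} with $n=h$, or Proposition~\ref{prop:exp} with $n=h$.
\end{proof}

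\section{Conclusion}\label{sec:con}
When registration times are visible and sufficiently random, Sybil-proof answer querying in dominant strategies has polynomial cost on every directed network. Achieving this requires looking beyond the winning path. For independent uniform times on trees with one holder, the same mechanism makes the expected gain of each fixed block from merging arbitrarily close to one.

The improvement is asymptotic. We have not optimized the constants, and our bound at confidence $0.99$ overtakes $2^{1-n}$ only for paths of well over a hundred agents. The optimal exponent for uniform times lies between $2$ and $12$, and we have not determined it. Unlike DGM, SGM is not exactly collusion-proof for pairs, and it does not promise each agent a fixed fraction of her successor's reward. It also remains open whether polynomial rewards are possible when forwarding has private costs, or when an agent can accept different invitations with different identities.

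\end{document}
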